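# Robust Matrix Factorization with Nonconvex Penalties Converges to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The RMF-NP algorithm factorizes a partially observed matrix under a nonsmooth, concave loss. Its convergence theorem says that every accumulation point is critical, which leaves open convergence to saddle points. Existing saddle-avoidance theorems for nonsmooth problems do not cover it. In this paper, we prove that RMF-NP converges to a local minimizer, without damping, injected noise or a linear perturbation of the objective. The result holds for the log-sum, Geman and Laplace penalties, every connected weight pattern of an $m\times n$ matrix, and every rank $r\le m+n-2$. It excludes only finitely many regularization parameters and null sets of data and initial points. We also show that the null set of data cannot be dropped, and that the statement is false for the convex $\ell_1$-loss. For that loss, the same algorithm converges to a strict saddle on an open set of data, regularization parameters and initial points.

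**Index Terms**—Robust matrix factorization, Majorization minimization, Nonconvex penalty, Saddle point avoidance

## I. INTRODUCTION

Low-rank factorization is a standard way to model a matrix with missing entries. When some observations are outliers, the square loss is commonly replaced by the $\ell_1$-loss, and the resulting problem can be solved by majorization minimization [2], [3]. Yao [1] went further and used concave penalties as the loss. The main theorem of [1] (Theorem III.9 there) states that all accumulation points of the resulting algorithm, RMF-NP, are Clarke critical.

For methods of this type, the Kurdyka–Łojasiewicz inequality gives convergence of the whole sequence [4]. Tao, Liu and Pan [5] proved such a result for an inexact method that covers robust factorization with nonconvex losses. However, the limit is still only known to be stationary.

For smooth objectives, randomly initialized gradient descent avoids strict saddles [6]. The closest nonsmooth result is due to Davis and Drusvyatskiy [7]. They show that damped proximal point and proximal gradient methods converge only to local minimizers, for almost every linear perturbation of a weakly convex semialgebraic objective. Related results for sparse regularization are in [8], [9]. Two obstacles prevent the use of this theory for RMF-NP.

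The first is the landscape. The genericity theory of [7], [10] perturbs the objective by a linear function of all variables, and the result is no longer a factorization problem. Here only the observed entries may vary. Critical points then remain non-isolated when $r\ge2$, and a positive semidefinite Hessian does not by itself imply local minimality.

The second is the iteration map. RMF-NP is a reweighted prox-linear method. For prox-linear methods, [7] proves local escape from saddles but does not obtain the global conclusion, which needs preimages of null sets to be null. This is a real difficulty: with the $\ell_1$-loss, one RMF-NP step can send an open set into the stable manifold of a saddle.

In this paper, we remove both obstacles. First, for almost every data matrix, each critical point is either a local minimizer or has a direction of negative curvature. Second, strict concavity of the penalty prevents the undamped iteration from collapsing sets of positive measure. Together, these replace "critical point" by "local minimizer" in the theorem of [1], with the algorithm unchanged. To our knowledge, this is the first such guarantee for majorization minimization in robust matrix factorization.

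**Notation:** Let $W\in\mathbb R^{m\times n}$ be nonnegative with support $\Omega$. We view $\Omega$ as the edge set of a bipartite graph on $N=m+n$ vertices, and the data $M$ as a vector in $\mathbb R^\Omega$. The factors are stacked as $x=[U;V]\in\mathbb R^{N\times r}$, with rows $x_i$. Iterates are written $x^k$, and $\|\cdot\|$ is the Frobenius norm. For an edge $e=ij$, put
$$c_e(x)=\langle x_i,x_j\rangle,\qquad [J(x)\xi]_e=\langle x_i,\xi_j\rangle+\langle \xi_i,x_j\rangle .$$
Thus $J$ is the derivative of $c$, and $J(x)\xi=J(\xi)x$. For $s\in\mathbb R^\Omega$, $\hat s$ is the symmetric $N\times N$ matrix with $s_e$ at positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Then $J(x)^\top s=\hat sx$. We write $Q(s)=\lambda I-\hat s$. A subscript $A\subseteq\Omega$ selects the coordinates in $A$. "Null" and "almost every" refer to Lebesgue measure.

## II. REVIEW: RMF-NP ALGORITHM

For $\lambda>0$, the problem considered in [1] is
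$$\min_x\ H(x)\equiv\sum_{e\in\Omega}W_e\,\phi(|\rho_e(x)|)+\frac\lambda2\|x\|^2,\qquad \rho(x)=M-c(x).\tag{1}$$
At the current point $x$, define
$$w_e=W_e\phi'(|\rho_e|),\qquad D=\operatorname{Diag}\Big(\sum_{e\ni i}w_e\Big)_{i\le N},\qquad P=\lambda I+D .$$
The surrogate is the strongly convex function
$$F_x(\Delta)=b(x)+\sum_e w_e\big|\rho_e-[J(x)\Delta]_e\big|+\frac\lambda2\|x+\Delta\|^2+\frac12\langle\Delta,D\Delta\rangle,$$
where $b(x)$ is chosen so that $F_x(0)=H(x)$. Let $\Delta(x)$ be its minimizer and $T(x)=x+\Delta(x)$.

**Algorithm 1** RMF-NP [1].
1. Choose $x^1\in\mathbb R^{N\times r}$.
2. For $k=1,2,\dots$, set $x^{k+1}=T(x^k)$.

As in the analysis of [1], each surrogate is minimized exactly. A matrix $\Delta$ is the minimizer iff there is a multiplier $s$ with
$$P\Delta=-Q(s)x,\qquad s_e\in w_e\operatorname{Sign}\big(\rho_e-[J(x)\Delta]_e\big),\tag{2}$$
where $\operatorname{Sign}(0)=[-1,1]$. The critical points of (1) are the fixed points of $T$. They are characterized by
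$$Q(s)x=0,\qquad s_e\in w_e\operatorname{Sign}(\rho_e).\tag{3}$$

## III. PROPOSED ANALYSIS

Section III-A gives the assumptions. Section III-B classifies the critical points. Sections III-C and III-D study $T$ locally and globally, and Section III-E states the main theorem. Proofs are in Appendix B.

### A. Nonconvex Loss

**Assumption 1.** $\phi$ is real analytic on an open interval containing $[0,\infty)$, with $\phi'>0$ and $\phi''<0$ there.

This holds for the three penalties featured in [1], for every scale $\beta>0$: log-sum $\log(1+t/\beta)$, Geman $t/(\beta+t)$, and Laplace $1-e^{-t/\beta}$. The $\ell_1$-loss and the modified MCP and SCAD penalties are treated in Appendix A.

**Assumption 2.** Every connected component of the graph has at least $r+2$ vertices.

For a connected graph this means $r\le m+n-2$. No incoherence, random sampling or overparameterization is assumed. Both $H$ and $T$ split over components, so in the proofs under Assumption 2 we take the graph to be connected.

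### B. Classifying the Critical Points

Let $(x,s)$ satisfy (3). Let $A=\{e:\rho_e=0\}$ be the set of exactly fitted entries, and $B=\Omega\setminus A$. With $J=J(x)$ and $\Gamma=\operatorname{Diag}(-W_e\phi''(|\rho_e|))$, define
$$\mathcal C=\ker J_A,\qquad R=Q(s)-J_B^\top\Gamma_BJ_B,\qquad Z=\{y:Q(s)y=0,\ c(y)=c(x)\}.$$
When $J_A$ is onto, the form $\langle\xi,R\xi\rangle$ on $\mathcal C$ is the Hessian of $H$ on the manifold $\{\rho_A=0\}$. The objective is constant on $Z$, because $\frac\lambda2\|y\|^2=\langle s,c(y)\rangle$ there.

**Definition III.1.** The critical point $x$ is *nondegenerate* if

- (N1) $J_A$ is onto;
- (N2) $|s_e|<W_e\phi'(0)$ for all $e\in A$;
- (N3) near $x$, $Z$ is a smooth manifold, and $T_xZ=\{\xi\in\mathcal C:R\xi\perp\mathcal C\}$.

It is a *strict saddle* if (N1) and (N2) hold and $\langle\xi,R\xi\rangle<0$ for some $\xi\in\mathcal C$.

Condition (N3) is a Morse–Bott condition. At minimizers, such conditions are studied in [11] and, for factorized semidefinite programs, in [12]. Here we obtain it at all critical points by varying only the data.

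**Proposition III.1.** Under Assumption 1, for all but finitely many $\lambda>0$ and almost every $M$, every critical point of (1) is nondegenerate.

The proof stratifies the multipliers by the rank of $Q(s)$. This is close in spirit to the use of stress matrices in generic rigidity [13].

**Lemma III.2.** If a nondegenerate critical point $x$ is not a strict saddle, there is $\kappa>0$ such that
$$H(y)\ge H(x)+\kappa\operatorname{dist}(y,Z)^2\quad\text{for all $y$ near $x$}.\tag{4}$$

### C. The Iteration Near a Critical Point

The weights $w_e$ are not differentiable where $\rho_e=0$, so $T$ need not be $C^1$ near a critical point. It is, however, strictly differentiable at that point, which is enough.

**Proposition III.3.** Let $\bar x$ be a critical point satisfying (N1) and (N2).

(a) For $x$ near $\bar x$, the zero entries of $\rho(x)-J(x)\Delta(x)$ are exactly those in $A$.

(b) As $x,y\to\bar x$, we have $T(x)-T(y)=T'(x-y)+o(\|x-y\|)$. Here $T'=\Pi(I-P^{-1}R)$, and $\Pi$ is the $P$-orthogonal projection onto $\mathcal C$.

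(c) If $\bar x$ is a strict saddle, there is a ball around $\bar x$ such that the points whose whole orbit stays in the ball form a null set.

### D. The Iteration Does Not Collapse Volume

**Proposition III.4.** Under Assumptions 1 and 2, for all but finitely many $\lambda>0$ and almost every $M$, the preimage under $T$ of every null set is null.

This is the Luzin $N^{-1}$ property. Muşat and Boumal [14] obtain it for gradient descent by choosing a generic step size, but RMF-NP has no step size to vary. Moreover, if its weights are frozen, some branches of $T$ are singular linear maps. We show that the dependence of the weights on $x$, which comes from $\phi''<0$, restores the missing rank.

### E. Convergence Analysis

The following proposition uses known Łojasiewicz arguments [4], [5], [15]. We claim no novelty for it, and include a proof for completeness.

**Proposition III.5.** Under Assumption 1, for every $\lambda>0$, $M$ and $x^1$, the sequence $\{x^k\}$ has finite length and converges to a critical point.

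We can now state the main result.

**Theorem III.6.** Fix $W$, $r$ and $\phi$ satisfying Assumptions 1 and 2. There is a finite set $\Lambda$ with the following property. For every $\lambda\in(0,\infty)\setminus\Lambda$, almost every $M$, and almost every $x^1$:

(a) RMF-NP converges to a **local minimizer** $\bar x$ of (1);

(b) the growth bound (4) holds at $\bar x$;

(c) for all large $k$, the zero entries of $\rho(x^k)-J(x^k)\Delta(x^k)$ are exactly the entries that $\bar x$ fits without error.

In particular, suppose $M$ is a fixed matrix, with arbitrary outliers, plus Gaussian noise of any positive variance. If $x^1$ is drawn independently from a density, the conclusions hold with probability one. This data model includes the synthetic experiments of [1].

## IV. EXAMPLES

In this section, we show that two hypotheses of Theorem III.6 cannot be removed.

### A. The Convex Loss

**Proposition IV.1.** Let $\phi(t)=t$, $m=n=9$, $r=8$ and $W=\mathbf 1\mathbf 1^\top-I$. There is a nonempty open set of triples $(\lambda,M,x^1)$ on which Algorithm 1 converges to a strict saddle.

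Thus the concave penalties, introduced in [1] for robustness, also give a guarantee that this algorithm lacks with the $\ell_1$-loss.

### B. Exceptional Data

**Proposition IV.2.** Let $\phi$ be the log-sum, Geman or Laplace penalty, and let $m=r=1$, $n=2$ and $W=(1,1)$. For every $\lambda\in(0,\phi'(0))$, there is an $M$ for which a nonempty open set of initial points converges to a point that is not a local minimizer.

## V. CONCLUSION

In this paper, we showed that the unmodified RMF-NP algorithm converges to a local minimizer for almost all data and initial points, outside finitely many values of $\lambda$. The proof combines a generic classification of critical points with a nonsingularity property of the undamped iteration. The theorem is asymptotic and assumes exact surrogate minimization. It does not bound the time spent near saddles or assert global optimality.

## APPENDIX A: DISCUSSION ON OTHER PENALTIES

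By Proposition IV.1, penalties with affine pieces need extra conditions. Two arbitrarily small changes suffice. The first adds a positive constant to the diagonal of $D$, as is done for the $\ell_1$-loss in [3]. The second makes the weights generic.

**Theorem A.1.** Let $\phi$ be concave and $C^1$ on $[0,\infty)$ with $\phi'>0$, and let it consist of finitely many polynomial pieces of degree at most two. Fix any $\Omega$, $r$ and $\eta>0$, and replace $D$ by $D+\eta I$ in Algorithm 1. Then conclusions (a)–(c) of Theorem III.6 hold for all but finitely many $\lambda>0$, almost every $(W,M)\in(0,\infty)^\Omega\times\mathbb R^\Omega$, and almost every $x^1$.

This covers the $\ell_1$-loss and the modified MCP and SCAD penalties of [1].

## APPENDIX B: PROOFS

We use two standard facts throughout. The critical values of a $C^\infty$ map form a null set (Sard's theorem). The zero set of a nonzero analytic function on a connected analytic manifold is null.

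### A. Proposition III.1

*Proof.* **Condition (N1).** For almost every $M$ and every $A\subseteq\Omega$, $M_A$ is a regular value of $c_A$. This gives (N1).

**Stratification.** Every semialgebraic set is a finite disjoint union of connected analytic submanifolds [16, Proposition 2.9.10]. So we can partition $\mathbb R^\Omega$ into finitely many such manifolds $\Sigma_1$, on each of which $I-\hat s$ has constant rank. Then $Q(s)$ has constant rank on $\Sigma=\lambda\Sigma_1$.

Let $K_s=\{x:Q(s)x=0\}$. The set $E=\{(s,x):s\in\Sigma,\ x\in K_s\}$ is a smooth vector bundle, and
$$T_{(s,x)}E=\{(t,\xi):t\in T_s\Sigma,\ Q(s)\xi=J(x)^\top t\}.\tag{5}$$
Indeed, differentiating $Q(s)x=0$ gives one inclusion, and the right side has dimension at most $\dim\Sigma+\dim K_s=\dim E$.

Let $\mathcal N_s=(T_s\Sigma)^\perp$. Each $t\in T_s\Sigma$ lifts to a pair $(t,\xi)$ in (5). For $y\in K_s$, this gives
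$$\langle t,J(x)y\rangle=\langle Q(s)\xi,y\rangle=0 .$$
Hence $J(x)K_s\subseteq\mathcal N_s$, and in particular $c(x)=\frac12J(x)x\in\mathcal N_s$. Thus $G(s,x)=(s,c(x))$ maps $E$ into the normal bundle $\mathcal N$ of $\Sigma$. Note that $\dim\mathcal N=|\Omega|$.

**Recovering the data.** Fix $A$ and signs $\sigma_e$ for $e\in B$. On the half-line $\sigma_e\rho_e>0$, the map $\rho_e\mapsto\sigma_eW_e\phi'(\sigma_e\rho_e)$ has derivative $-\Gamma_e<0$. It therefore has a smooth inverse $\psi_e$ on an open interval, with $\psi_e'=-1/\Gamma_e$. Put $\psi_e=0$ for $e\in A$, and define
$$\Psi(s,z)=z+\psi(s)$$
on the corresponding open subset of $\mathcal N$.

Every solution of (3) satisfies $\Psi(G(s,x))=M$ for one of the finitely many choices of $(\Sigma,A,\sigma)$. Almost every $M$ is a regular value of all these maps $\Psi\circ G$. At a solution, $d\Psi$ is then onto, and hence bijective because $\dim\mathcal N=|\Omega|$. It follows that $dG$ is onto.

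**Condition (N3).** Apply the surjectivity of $dG$ to the vectors $(0,\zeta)$ with $\zeta\in\mathcal N_s$. This gives
$$J(x)K_s=\mathcal N_s.\tag{6}$$
So $c:K_s\to\mathcal N_s$ is a submersion at $x$, and $Z$ is a manifold near $x$ with $T_xZ=K_s\cap\ker J$. Every vector in this space lies in $\mathcal C$ and is annihilated by $R$.

Conversely, let $\xi\in\mathcal C$ with $R\xi\perp\mathcal C$. Write $R\xi=J_A^\top t_A$ and put $t_B=\Gamma_BJ_B\xi$. Then
$$Q(s)\xi=J^\top t,\qquad J\xi+\psi'(s)t=0 .$$
Pairing the first equation with $K_s$ and using (6) gives $t\in T_s\Sigma$. By (5), $(t,\xi)$ is tangent to $E$. The second equation says that $dG(t,\xi)=(t,J\xi)$ lies in $\ker d\Psi=\{0\}$. Hence $t=0$ and $\xi\in K_s\cap\ker J$, which proves (N3).

**Condition (N2).** Whenever a coordinate $s_e$ equals a constant $a$ on some $\Sigma_1$, exclude the value of $\lambda$, if any, with $\lambda|a|=W_e\phi'(0)$. This excludes finitely many values. For any other $\lambda$, analyticity shows that $\{|s_e|=W_e\phi'(0)\}$ is null in $\Sigma$. The part of $\mathcal N$ above this set is null in $\mathcal N$, so its image under $\Psi$ is null in $\mathbb R^\Omega$. For $M$ outside these images, (N2) holds. ∎

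### B. Lemma III.2

*Proof.* For $\mu>0$, define the following function, which is smooth near $x$:
$$\mathcal L(y)=\sum_{e\in B}W_e\phi(|\rho_e(y)|)+\sum_{e\in A}\Big(W_e\phi(0)+s_e\rho_e(y)+\frac\mu2\rho_e(y)^2\Big)+\frac\lambda2\|y\|^2 .$$
By (N2), $H\ge\mathcal L$ on a neighborhood of $x$ that depends on $\mu$. On $Z$, we have $\mathcal L=H(x)$ and $\nabla\mathcal L(y)=Q(s)y=0$. Also $\nabla^2\mathcal L(x)=R+\mu J_A^\top J_A$.

Since $x$ is not a strict saddle, $R$ is positive semidefinite on $\mathcal C$. By (N3), it is positive definite on $\mathcal C\cap(T_xZ)^\perp$. By compactness of the unit sphere, $R+\mu J_A^\top J_A$ is positive definite on $(T_xZ)^\perp$ for large $\mu$. By continuity, $\nabla^2\mathcal L$ is uniformly positive definite on the normal spaces of $Z$ near $x$. A Taylor expansion at the point of $Z$ nearest to $y$ gives (4). ∎

### C. Proposition III.3

*Proof.* **Conclusion (a).** Let $\sigma_e=\operatorname{sign}\rho_e(\bar x)$ for $e\in B$. Consider the linear system in $(\Delta,s_A)$
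$$P\Delta=-Q(s)x,\qquad s_e=\sigma_ew_e(x)\ \ (e\in B),\qquad J_A(x)\Delta=\rho_A(x),$$
and regard $P$ as an independent positive diagonal matrix. By (N1), the system is nonsingular for $x$ near $\bar x$, and its solution is smooth in $(x,P)$. At $\bar x$, the solution is $\Delta=0$ together with the multiplier in (3).

Now take $P=P(x)$. By (N2) and continuity, $|s_e|<w_e$ on $A$, and $\rho_e-[J\Delta]_e$ has sign $\sigma_e$ on $B$. So the solution satisfies (2), which proves (a).

**Conclusion (b).** Write the solution as $\Delta=\Phi(x,P)$. Since $\Phi(\bar x,P)=0$ for every $P$, we have $\partial_P\Phi=0$ at $\bar x$. Since $P(x)$ is locally Lipschitz,
$$\Delta(x)-\Delta(y)=\partial_x\Phi\,(x-y)+o(\|x-y\|).$$
Differentiating the system in a direction $\xi$ gives $\dot s_B=\Gamma_BJ_B\xi$ and
$$P\dot\Delta=-R\xi+J_A^\top\dot s_A,\qquad J_A(\xi+\dot\Delta)=0 .$$
Thus $\xi+\dot\Delta=\Pi(\xi-P^{-1}R\xi)$.

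**Conclusion (c).** The restriction of $T'$ to $\mathcal C$ is self-adjoint for the $P$-inner product, with
$$\langle\xi,PT'\xi\rangle=\langle\xi,P\xi\rangle-\langle\xi,R\xi\rangle .$$
So $T'$ has an eigenvalue greater than one.

Split the space into the invariant subspaces $E_u\ne\{0\}$ and $E_c$ that belong to eigenvalues of modulus greater than one and at most one. Choose norms on them and constants $a>b>1$ such that $|T'\xi_u|\ge a|\xi_u|$ and $|T'\xi_c|\le b|\xi_c|$. Use the maximum of the two norms on the whole space. By (b), $T-T'$ is $\epsilon$-Lipschitz on a small ball, with $a-\epsilon>b+\epsilon$.

Take two orbits that stay in this ball. If their difference satisfies $|\xi_u|>|\xi_c|$, this inequality persists, and $|\xi_u|$ grows by a factor of at least $a-\epsilon>1$ in each step. That contradicts boundedness. So any two trapped points satisfy $|\xi_u|\le|\xi_c|$. The trapped set is therefore a Lipschitz graph over a subset of $E_c$, and is null. ∎

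### D. Proposition III.4

We first need a fact about bilinear forms.

**Lemma B.1.** If $Y\in\mathbb R^{N\times N}$ has rank at least $r$ and is not skew-symmetric, then $x^\top Yx$ is invertible for some $x\in\mathbb R^{N\times r}$.

*Proof.* We first show that every $Y$ of rank at least two, skew or not, is nondegenerate on some plane. Otherwise,
$$(a^\top Ya)(b^\top Yb)=(a^\top Yb)(b^\top Ya)\quad\text{for all }a,b.$$
If $Y$ is skew, this forces $Y=0$. If not, then for a dense set of $a$, the linear form $b\mapsto a^\top Yb$ divides the nonzero quadratic $b^\top Yb$. That quadratic has at most two linear factors up to scale. So the range of $Y^\top$ lies in a union of two lines, and $\operatorname{rank}Y\le1$.

Next, suppose $X$ has $k$ columns and $X^\top YX$ is invertible. Put $Y_1=Y-YX(X^\top YX)^{-1}X^\top Y$. Then $\operatorname{rank}Y_1\ge\operatorname{rank}Y-k$, and
$$\det\big([X,X_1]^\top Y[X,X_1]\big)=\det(X^\top YX)\det(X_1^\top Y_1X_1).$$
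So we can add two columns whenever $k\le r-2$. For even $r$, start with no columns. For odd $r$, start with one column $a$ satisfying $a^\top Ya\neq0$. ∎

*Proof of Proposition III.4.* **Step 1: finitely many branches.** The multipliers in (2) form a nonempty compact polytope. Choose an extreme point $s$. In this proof, let $A=\{e:|s_e|<w_e\}$ and $B=\Omega\setminus A$. Then $J_A(x)$ is onto. Otherwise, some $t\ne0$ supported on $A$ has $J^\top t=0$, and $s\pm\epsilon t$ are both multipliers.

For almost every $x$, all residuals are nonzero. Let $\sigma\in\{\pm1\}^\Omega$ be their signs, and let $\tau\in\{\pm1\}^B$ be the signs of $s_B$. The two sign vectors need not agree on $B$. With $w_e=W_e\phi'(\sigma_e\rho_e)$, the step solves
$$P\Delta=-Q(s)x,\qquad s_e=\tau_ew_e\ \ (e\in B),\qquad J_A(x)\Delta=\rho_A.\tag{7}$$
Call $\pi=(A,\sigma,\tau)$ a *pattern* if $J_A$ is onto at some point. Wherever $J_A(x)$ is onto, (7) is a nonsingular linear system in $(\Delta,s_A)$, and it defines an analytic branch $T_\pi(x)=x+\Delta$. By Assumption 1, the branch is defined for $\rho$ in the enlarged box $\{\sigma_e\rho_e>-t_0\ \forall e\}$, for some $t_0>0$.

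**Step 2: reduction to one point.** Differentiate in a direction $\xi$ with $M$ fixed. Then $\dot\rho=-J\xi$ and
$$\dot w_e=\sigma_e\Gamma_e[J(x)\xi]_e,\qquad \Gamma_e=-W_e\phi''(\sigma_e\rho_e).\tag{8}$$
By Cramer's rule, $\det dT_\pi=g_\pi/q^{2Nr}$. Here $q$ is the determinant of system (7), and $g_\pi$ is a polynomial in $(x,\lambda,\rho,w,\Gamma)$.

We use $(x,\rho)$ as coordinates in place of $(x,M)$. This change preserves measure. In these coordinates, $g_\pi$ is a polynomial in $\lambda$ whose coefficients are analytic on a connected open set.

Suppose $g_\pi\not\equiv0$ for every pattern. Then $g_\pi(\cdot,\cdot,\lambda)\not\equiv0$ for all but finitely many $\lambda$. Fix such a $\lambda$. By Fubini's theorem, for almost every $M$, almost every $x$ satisfies $T(x)=T_\pi(x)$ and $\det dT_\pi(x)\ne0$ for some $\pi$. The open set where $\det dT_\pi\neq0$ is covered by countably many sets on which $T_\pi$ is a diffeomorphism. The proposition follows.

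It remains to find, for each pattern, one $(x,\rho,\lambda)$ at which $dT_\pi$ is injective. If $dT_\pi\xi=0$, then $\dot\Delta=-\xi$. Differentiating (7) and using $P-Q(s)=D+\hat s$ gives
$$(D+\hat s)\xi+J_B(x)^\top\dot s_B-\dot D\Delta+J_A(x)^\top\dot s_A=0,\qquad J_A(\Delta)\xi=0,\tag{9}$$
where $\dot s_e=\tau_e\dot w_e$ on $B$.

Let $L(w)$ denote $D+\hat s$ with $s_A=0$ and $s_e=\tau_ew_e$ on $B$. For $v\in\mathbb R^N$,
$$v^\top L(w)v=\sum_{ij\in A}w_{ij}(v_i^2+v_j^2)+\sum_{ij\in B}w_{ij}(v_i+\tau_{ij}v_j)^2 .$$
Since the graph is connected, one of two cases holds.

- $L(w)$ is positive definite for all positive $w$.
- $A=\emptyset$, and $\ker L(w)$ is spanned by a fixed $v\in\{\pm1\}^N$ with $v_iv_j=-\tau_{ij}$ on all edges.

**Step 3: the definite case.** Choose $x^0$ with $J_A(x^0)$ onto. Let $w^0=\phi'(0)W$, let $D^0$ be the corresponding diagonal matrix, and let $s^0$ be zero on $A$ and $\tau_ew_e^0$ on $B$. Put
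$$\Delta^0=-(\lambda I+D^0)^{-1}Q(s^0)x^0 .$$
As $\lambda\to\infty$, we have $\Delta^0\to-x^0$. Since $L(w^0)\succ0$ and $J_A(x^0)$ is onto, the operator
$$\begin{bmatrix}L(w^0)&J_A(x^0)^\top\\ J_A(\Delta^0)&0\end{bmatrix}\tag{10}$$
is invertible for large $\lambda$. Fix such a $\lambda$, and take
$$x=\epsilon x^0,\qquad\rho_A=\epsilon^2J_A(x^0)\Delta^0,\qquad\rho_B=0 .$$
For small $\epsilon$, this $\rho$ lies in the enlarged box. As $\epsilon\to0$, we have $w\to w^0$, and (7) gives $\Delta/\epsilon\to\Delta^0$ and $s_A\to0$. By (8), the second and third terms of (9) are $O(\epsilon^2\|\xi\|)$.

Write (9) in the unknowns $(\xi,\epsilon\dot s_A)$ and divide its last equation by $\epsilon$. Its matrix then tends to (10). Hence $\xi=0$ for small $\epsilon$.

**Step 4: the singular case.** Here $y=x+\Delta=P^{-1}Lx$, and (9) becomes
$$L\xi+\dot Lx-\dot Dy=0.\tag{11}$$
Let $a_e\in\mathbb R^N$ have entries $v_i,v_j$ at the endpoints of $e$, and zeros elsewhere. Define
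$$L'=\sum_e\gamma_ea_ea_e^\top,\qquad \gamma_e=\sigma_e\tau_e\Gamma_e .$$
Since the graph is bipartite, conjugation by a diagonal sign matrix turns $L'$ into the graph Laplacian with edge weights $\gamma_e$. By the matrix-tree theorem, a principal minor of order $N-1$ is the spanning-tree polynomial in $\gamma$, which is a nonzero polynomial.

The function $\phi''$ is not constant, because $\phi'>0$ and $\phi''<0$ on $[0,\infty)$. So $\gamma$ ranges over a set with nonempty interior as $\rho$ varies. Fix $\rho$ such that $\operatorname{rank}L'\ge N-1$. Then
$$\operatorname{rank}(LL')\ge N-2\ge r .$$

The matrix $LL'$ is not skew. Otherwise $LL'+L'L=0$, which in an eigenbasis of $L$ reads $(\mu_i+\mu_j)L'_{ij}=0$ with all $\mu_i\ge0$. This would give $LL'=0$. By Lemma B.1, some $x^0$ makes $(x^0)^\top LL'x^0$ invertible. Since $\lambda P^{-1}\to I$, we can fix $\lambda$ large enough that
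$$Y=(x^0)^\top LP^{-1}L'x^0$$
is invertible.

Take $x=\epsilon x^0$, keeping $\rho$ fixed. The operator in (11) is then $L+\epsilon^2\mathcal E$, with $\mathcal E$ independent of $\epsilon$. On $\mathbb R^{N\times r}$, the kernel of $L$ is $\{vz^\top:z\in\mathbb R^r\}$. For $\xi=vz^\top$, we have
$$[J(x)\xi]_e=v_iv_j\,a_e^\top xz,\qquad\text{so}\qquad \dot w_e=-\gamma_e\,a_e^\top xz .$$
Also $v^\top\dot L=0$, because $L(w)v=0$ for every $w$. Therefore
$$(\dot Lx-\dot Dy)^\top v=-\sum_e\dot w_e\,y^\top a_e=y^\top L'xz=\epsilon^2Yz .$$
So the compression of $\mathcal E$ to $\ker L$ is invertible. Taking a Schur complement gives
$$\det(L+\epsilon^2\mathcal E)=c_0\epsilon^{2r}+O(\epsilon^{2r+2}),\qquad c_0\neq0 .$$
Hence $\xi=0$ for small $\epsilon$. ∎

### E. Proposition III.5

*Proof.* We have $\rho(x+\Delta)=\rho(x)-J(x)\Delta-c(\Delta)$ and $\sum_ew_e|c_e(\Delta)|\le\frac12\langle\Delta,D\Delta\rangle$. By concavity, $H(x+\Delta)\le F_x(\Delta)$. Since $\phi'$ is locally Lipschitz, for bounded $x$ and $\|\Delta\|\le1$ we also have
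$$F_x(\Delta)\le H(x+\Delta)+C\|\Delta\|^2.\tag{12}$$
Let $\delta_k=\|x^{k+1}-x^k\|$. Strong convexity gives $H(x^k)-H(x^{k+1})\ge\frac\lambda2\delta_k^2$. So the sequence is bounded and $\delta_k\to0$. Passing to the limit in (2) shows that any accumulation point $\bar x$ is critical. Put $h_k=H(x^k)-H(\bar x)\ge0$.

The function $H$ is continuous and subanalytic. By [17, Theorem 3.1], there are $\theta\in[\frac12,1)$ and $C_1$ such that
$$|H(y)-H(\bar x)|^\theta\le C_1\|g\|\tag{13}$$
for all $y$ near $\bar x$ and all Fréchet subgradients $g$ of $H$ at $y$.

Suppose $x^k$ is near $\bar x$ and $\delta_k$ is small. Let $y$ minimize $H(y)+2C\|y-x^k\|^2$ over $\|y-x^k\|\le1$. By (12) and the choice of $y$,
$$H(x^{k+1})\le H(y)+C\|y-x^k\|^2,\qquad H(y)+2C\|y-x^k\|^2\le H(x^{k+1})+2C\delta_k^2 .$$
Hence $\|y-x^k\|^2\le2\delta_k^2$. So $y$ is an interior minimizer, and $4C(x^k-y)$ is a Fréchet subgradient at $y$. The first inequality and (13) now give $h_{k+1}^\theta\le C_2\delta_k$.

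Combining this with sufficient decrease, concavity of $t^{1-\theta}$, and the arithmetic-geometric mean inequality yields
$$2\delta_{k+1}\le\delta_k+C_3\big(h_{k+1}^{1-\theta}-h_{k+2}^{1-\theta}\big).\tag{14}$$
Start from an index where $\|x^k-\bar x\|$, $\delta_k$ and $h_k$ are all small. Summing (14) shows, by induction, that the iterates remain near $\bar x$ and that $\sum_k\delta_k<\infty$. ∎

### F. Theorem III.6

*Proof.* Take $\lambda$ and $M$ outside the exceptional sets of Propositions III.1 and III.4. Cover the strict saddles by countably many of the open balls in Proposition III.3(c). Let $X$ be the union of their trapped sets, which is null.

An orbit converging to a strict saddle eventually stays in one of these balls. Its initial point therefore lies in $\bigcup_{k\ge0}T^{-k}(X)$, which is null by Proposition III.4.

Every other orbit converges, by Proposition III.5, to a critical point that is not a strict saddle. This point is nondegenerate by Proposition III.1. Lemma III.2 gives (a) and (b), and Proposition III.3(a) gives (c). ∎

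### G. Proposition IV.1

*Proof.* Here $D=8I$. The adjacency matrix $\mathcal A$ of the graph has eigenvalues $\pm8$ and $\pm1$. The eigenvalue $8$ is simple, with eigenvector $\mathbf 1$.

Take $\lambda=2$ and $M_e=0.396$ for all $e$. Choose $U\in\mathbb R^{9\times8}$ with $UU^\top=9I-\mathbf 1\mathbf 1^\top$, and let $x^1=[U;-U]$. Then $\mathcal Ax^1=x^1$ and $c_e(x^1)=1$ on all edges.

In the first step, $s=-\mathbf 1$ gives $x^2=0.7x^1$. The linearized fit $c_e+[J\Delta]_e$ equals $0.4>M_e$, so (2) holds. In later steps, $s=\mathbf 1$ gives $x^{k+1}=0.9x^k$. The linearized fit is at most $0.8\cdot0.49=0.392<M_e$, so (2) holds again.

For nearby $(\lambda,M,x^1)$, consider
$$x^2=\frac{8I-\mathcal A}{8+\lambda}\,x^1,\qquad x^{k+1}=\frac{8I+\mathcal A}{8+\lambda}\,x^k\quad(k\ge2).$$
The columns of $x^2$ are orthogonal to $\mathbf 1$. On that invariant subspace, the second matrix has norm $9/(8+\lambda)<1$. So $x^k\to0$ uniformly over a neighborhood of the chosen triple.

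The strict sign conditions in (2) hold for large $k$ because $x^k$ is small. They hold for the finitely many remaining $k$ by continuity. This sequence is therefore the output of Algorithm 1. Near the origin,
$$H(x)=H(0)+\tfrac12\langle x,(\lambda I-\mathcal A)x\rangle .$$
Since $\lambda<8$, the origin is a strict saddle. ∎

### H. Proposition IV.2

*Proof.* These penalties have $\phi'''>0$ and $\phi'(t)\to0$ as $t\to\infty$. Choose $t>0$ with $\phi'(t)<\lambda$. Then choose $a,\bar z>0$ such that $\ell=\sqrt{a^2+\bar z^2}$ satisfies
$$\lambda\bar z/\ell=\phi'(t),\qquad \lambda a^2/\ell^3=-\phi''(t).$$
The first equation fixes the direction of $(a,\bar z)$, and the second fixes its length.

Let $M=(a,\bar z+t)$, and let $\bar x$ have $u=\sqrt\ell$ and $(v_1,v_2)=(a,\bar z)/\sqrt\ell$. This point is critical with $s=\lambda(a,\bar z)/\ell$, and it satisfies (N1) and (N2).

Write $z=uv_2$ and
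$$h(z)=\phi(0)+\phi(M_2-z)+\lambda\sqrt{a^2+z^2}.$$
Then $h'(\bar z)=h''(\bar z)=0$ and $h'''(\bar z)<0$. On the manifold $uv_1=a$, with coordinates $(u,z)$, $H$ has positive second derivative in $u$, and minimizing over $u$ gives $h(z)$. So $\bar x$ is not a local minimizer. Moreover, $R$ is positive semidefinite on $\mathcal C$, with a one-dimensional kernel along which $dz\ne0$. Finally, $\frac12\|x\|^2\ge\sqrt{(uv_1)^2+z^2}$ and $\phi'(0)>\lambda$ give $H(x)\ge h(z)$ for all $x$ near $\bar x$.

We have $P-R=D+\hat s+J_B^\top\Gamma_BJ_B\succeq0$. Thus $T'$ has the simple eigenvalue one, and its other eigenvalues lie in $[0,1)$. Write $x-\bar x=\zeta p+\nu$. Here $p$ is an eigenvector for the eigenvalue one with $dz(p)<0$, and $\nu$ lies in the invariant complement, normed so that $T'$ contracts it.

For small $\epsilon$, consider the open cone $|\nu|<\epsilon\zeta$. Near $\bar x$, its points have $z<\bar z$, and hence $H>H(\bar x)$. The same holds on its closure, except at $\bar x$. By Proposition III.3(b), $T$ maps points of the cone near $\bar x$ into the cone.

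Thus (14) applies to an orbit that starts in the cone close enough to $\bar x$. It shows that the orbit stays near $\bar x$ and converges. The limit is critical, so by (12) it has zero as a Fréchet subgradient. By (13), its value is $H(\bar x)$. It lies in the closed cone, so it equals $\bar x$. ∎

### I. Theorem A.1

*Proof.* The proof of Proposition III.5 applies unchanged. So do those of Lemma III.2 and Proposition III.3, provided that no $|\rho_e|$ with $e\in B$ is a knot of $\phi$. It remains to adapt Propositions III.1 and III.4.

**Nondegeneracy.** Condition (N1) follows as before. Fix $\Sigma$, $A$, $\sigma$, and an open piece of $\phi$ for each $e\in B$. With $\rho_A=0$, replace $\Psi$ by
$$\Psi(s,z,\rho_B)=\Big(z+\rho,\ \Big(\frac{s_e}{\sigma_e\phi'(\sigma_e\rho_e)}\Big)_{e\in B}\Big).$$
This is a smooth map between manifolds of dimension $|\Omega|+|B|$. At a critical point of $H$, its value is $(M,W_B)$.

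At a regular value of $\Psi\circ(G\times\mathrm{id})$, the map $d\Psi$ is bijective and $dG$ is onto, so (6) holds. For $(t,\xi)$ as in the proof of (N3), the tangent vector $(t,J\xi,-J_B\xi)$ lies in $\ker d\Psi$. Hence $t=0$ and $J\xi=0$, which proves (N3).

Fixing one or more residuals at knots lowers the dimension of the domain, so the corresponding values $(M,W_B)$ form a null set. If (N2) fails at $e\in A$, then $(M,W_B,W_e)$ lies in the image of $(\Psi,\pm s_e/\phi'(0))$. This image is null in $\mathbb R^{|\Omega|+|B|+1}$, again by dimension.

**Preimages of null sets.** For almost every $x$, no residual is zero or at a knot. Let a pattern also record the piece containing each $|\rho_e|$. Each piece is a concave polynomial, so it extends to the left past zero with positive derivative. We use these extensions in (7).

The matrix $L(w)+\eta I$ is positive definite for every pattern. So Step 3 shows $g_\pi\not\equiv0$, and Step 4 is not needed. Since $g_\pi$ is jointly analytic in $(x,\rho,W)$, Step 2 applies with $(W,M)$ in place of $M$. The proof of Theorem III.6 now gives the result. ∎
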